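# GLOBAL CONVERGENCE OF THE MULTIPLE-CONE PIVOTING PROCEDURE IS UNDECIDABLE UNDER GREEDY AND CYCLIC RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muramatsu outlined a pivoting procedure for a class of second-order cone programs with several cones, and asked whether it converges globally. We study this procedure with the basis exchanged only when a step forces it. With two cones, it can fail for every choice of entering variables, even if all feasible basic solutions are nondegenerate. We then prove that its convergence is undecidable. For each of Dantzig's rule, the steepest-edge rule, the greatest-improvement rule and the cyclic rule, there is a fixed rational problem for which no algorithm decides whether a given rational nondegenerate start leads to the optimum. On convergent runs, the number of pivots needed to reach a fixed accuracy has no computable bound. All iterates are nondegenerate; for the last two rules the limit is degenerate.

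**Key words:** *second-order cone programming, pivot, global convergence, undecidability, coordinate descent*

**Mathematics Subject Classification:** *90C49, 90C25, 03D35*

---

## 1 Introduction

The simplex method for linear programming (LP) terminates whenever the bases it meets are nondegenerate. Muramatsu [9] introduced dictionaries and pivots for a class of second-order cone programming (SOCP) problems with one cone, and obtained a globally convergent algorithm. In [10] he extended the dictionary and the optimality test to several cones, outlined the resulting procedure, and left its global convergence open. Other simplex-type and active-set methods for SOCP appear in [5, 7].

This paper shows that the procedure can fail, and that no computable criterion tells when it succeeds. Our main theorem gives fixed convex problems on which the procedure, under the usual entering rules, simulates a universal computing machine. It converges to an optimal solution if the machine halts. Otherwise its objective value stays at least $1/5$ above the optimum. We also give a counterexample with only two cones, which defeats every entering rule.

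The closest results for LP concern the prediction of simplex paths. Adler, Papadimitriou and Rubinstein [1] proved PSPACE-completeness for a specially designed rule, and Fearnley and Savani [4] proved it for Dantzig's rule. Such questions are decidable for LP because there are finitely many bases. Convergence to a nonoptimal point by zigzagging goes back to Wolfe [13], and it is well known that coordinate descent can stop at a nonseparable kink; see [12]. Our two-cone example is of the zigzagging kind.

The simulation of machines by piecewise affine maps is due to, among others, Koiran, Cosnard and Garzon [6] and Siegelmann and Sontag [11]. Blondel et al. [2] used it to prove undecidability of stability. Lemma 5 below adapts that technique. The new work is to make exact line searches on one convex function perform the simulation, in the order chosen by the entering rule, without any cone block becoming zero.

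The rest of this section describes the problem and the procedure. Section 2 gives the two-cone example. Section 3 states and proves the main theorem, and Section 4 discusses its scope.

Norms are Euclidean, and $\operatorname{med}$ denotes the median of three numbers. The class considered in [10] is

$$
\langle P\rangle\quad
\begin{cases}
\text{minimize} & c^Tx+\sum_{\mu=1}^p\big((d^\mu)^Tu^\mu+d_0^\mu u_0^\mu\big)\\
\text{subject to} & Ax+\sum_{\mu=1}^pR^\mu u^\mu=b,\\
& x\ge0,\quad u_0^\mu\ge\|u^\mu\|\quad(\mu=1,\dots,p),
\end{cases}
$$

where $b\in\mathbb R^m$ and $d_0^\mu\ge0$. We call $u^\mu$ a *block* and $d_0^\mu$ its *weight*.

A *dictionary* selects $m$ basic components of $(x,u^1,\dots,u^p)$ with independent columns. It also prescribes values, called the *displacement*, for the nonbasic components of the blocks. Its *basic solution* is obtained by setting the nonbasic components of $x$ to zero and putting $u_0^\mu=\|u^\mu\|$.

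By [10, Section 2], a feasible basic solution is *nondegenerate* if and only if the columns of the positive components of $x$ and of the nonzero blocks span $\mathbb R^m$. *Condition A* of [10] requires the basic components of $x$ to be positive and every zero block to be entirely nonbasic. It implies nondegeneracy.

Each nonbasic component of $x$, and each nonbasic component of a nonzero block, has a *subproblem*. This is the exact minimization of the objective when that variable moves and the other nonbasic variables stay fixed. Zero blocks have a third kind of subproblem, which will never arise here. A variable is a *candidate* if its subproblem gives a strict decrease. Its *slope* is the absolute value of its reduced cost, that is, of the derivative at the current point. Its *gain* is the decrease attained in the subproblem.

One *pivot* selects a candidate and moves to the solution of its subproblem. The outline in [10] then either exchanges basic and nonbasic variables or slides the displacement. **Throughout, an exchange is made only when it is forced**, namely when a nonbasic component of $x$ has become positive or Condition A fails. Otherwise the pivot is a slide.

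We consider the following entering rules, where $0<\theta\le1$.

1. A *$\theta$-slope rule* selects any candidate whose slope is at least $\theta$ times the largest slope of a candidate. Dantzig's rule is the case $\theta=1$.
2. A *$\theta$-gain rule* selects any candidate whose gain is at least $\theta$ times the largest gain. The greatest-improvement rule is the case $\theta=1$.
3. The *cyclic rule* scans the variables repeatedly in their given order and selects the next candidate, as in [3].

Apart from one upper bound introduced later, our problems have the form

$$
\text{minimize}\quad f(v)=g^Tv+d_0^1\|(v,1)\|+\sum_{\mu=2}^p d_0^\mu\|M_\mu v+h_\mu\|. \tag{1}
$$

We write (1) as $\langle P\rangle$ by putting $u^1=(v,1)$ and $u^\mu=M_\mu v+h_\mu$, and take the components of $v$ as the nonbasic variables. As long as no block is zero, Condition A holds and $f$ is differentiable at the current point. The slope of $v_j$ is then $|\partial f/\partial v_j|$, and a pivot on $v_j$ minimizes $f$ along that coordinate.

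## 2 Nondegeneracy and a Counterexample

For $3/4\le\gamma<4/5$, put

$$
G_\gamma(a_1,a_2)=\|(a_1,a_2,1)\|+\big\|(a_1-\tfrac45a_2,\ \tfrac35a_2)\big\|-\gamma(a_1+a_2).
$$

The second norm equals $(a_1^2+a_2^2-\frac85a_1a_2)^{1/2}$, so $G_\gamma$ is symmetric. It is strictly convex, and it is coercive because $1+1/\sqrt5>4\sqrt2/5$. It is 3-Lipschitz in each variable.

**Theorem 1** *Write the minimization of $G_{3/4}$ in the form (1), with two cones and three equations. Every feasible basic solution is nondegenerate, and the optimal value is less than $4/5$. From any start with $a_1,a_2<0$, and for every entering rule, the procedure converges to $(0,0)$, where the objective value is $1$.*

We first collect the properties of $G_\gamma$ needed here and in Section 3. Let $\phi(\beta)$ be the minimizer of $G_\gamma(\cdot,\beta)$.

**Lemma 2** *The following statements hold.*

1. *There is $\kappa=\kappa(\gamma)\in(0,4/5)$ such that $\kappa\beta<\phi(\beta)<0$ for all $\beta<0$. Moreover, $\kappa\to0$ as $\gamma\to4/5$.*
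2. *If $0<\lambda\le1/4$ and $\beta\ge\lambda$, then $\phi(\beta)>\lambda$.*
3. *If $a_1,a_2<0$, then $G_\gamma(a_1,a_2)>1$, and one of the two variables has gain at least $\max(|a_1|,|a_2|)/3$.*
4. *$\min G_\gamma<4/5$.*

*Proof.* For $\beta\ne0$, the derivative of $G_\gamma(\alpha,\beta)$ in $\alpha$ is

$$
\frac{\alpha}{\|(\alpha,\beta,1)\|}+\psi-\gamma,\qquad
\psi=\frac{\alpha-\frac45\beta}{\|(\alpha-\frac45\beta,\frac35\beta)\|}.
$$

Let $\beta<0$ and $\alpha=\kappa\beta$. Then $\psi$ depends only on $\kappa$, and decreases from $4/5$ to $0$ as $\kappa$ goes from $0$ to $4/5$. Define $\kappa(\gamma)$ by $\psi=\gamma$. The derivative is negative at $\alpha=\kappa\beta$ and equals $4/5-\gamma>0$ at $\alpha=0$. This proves the first statement.

For $\beta>0$, $\psi$ is increasing in $\alpha/\beta$ and is less than $1/3$ when $\alpha=\beta$. Under the hypothesis of the second statement, the derivative at $\alpha=\lambda$ is therefore less than $1/3+1/4-3/4<0$.

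In the third statement, the bound $G_\gamma>1$ is immediate. If $|a_1|\ge|a_2|$, then

$$
G_\gamma(a_1,a_2)-G_\gamma(0,a_2)\ge\tfrac35|a_2|-|a_2|+\gamma|a_1|\ge|a_1|/3,
$$

and the other case is symmetric. Finally, $G_\gamma(\frac12,\frac12)=\sqrt{3/2}+\sqrt{1/10}-\gamma<4/5$. $\square$

*Proof of Theorem 1.* The block $(a_1,a_2,1)$ is never zero, and its three columns span $\mathbb R^3$. Hence all feasible basic solutions are nondegenerate.

By Lemma 2, both variables stay negative. Thus the second block never vanishes, every pivot is a slide, and a candidate always exists. A variable that has just moved is not a candidate, so the two variables alternate. By the first statement of Lemma 2, they tend to zero. $\square$

## 3 Undecidability

A *two-counter machine* has two nonnegative integer counters and finitely many states, including a halting state $H$. In every other state $q$ it executes one of two instructions on a specified counter:

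- increase the counter and pass to a state $q^+$;
- test the counter, decreasing it and passing to $q^+$ if it is positive, and passing to $q^0$ otherwise.

In state $H$ nothing changes, and we put $H^+=H$. By Minsky's theorem [8], there is such a machine $\mathcal M$ for which it is undecidable whether the run from counters $(n,0)$ reaches $H$. We fix $\mathcal M$, and may assume that its first instruction does not lead to $H$.

We can now state our main result.

**Theorem 3** *Fix $\theta\in(0,1]$ and one of the three kinds of entering rule. There are a problem $\langle P\rangle$ with rational data and an optimal solution, and an algorithm that computes from $n$ a feasible dictionary $\mathcal D_n$ with rational displacement, such that every run from $\mathcal D_n$ under a rule of this kind has the following properties.*

1. *Every dictionary satisfies Condition A, and hence is nondegenerate.*
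2. *If $\mathcal M$ halts on $n$, the basic solutions converge to an optimal solution.*
3. *Otherwise, they converge to a point whose objective value exceeds the optimal value by at least $1/5$.*

*For $\theta$-slope rules, the problem can be chosen so that all its feasible basic solutions are nondegenerate.*

**Corollary 4** *For each of Dantzig's rule, the steepest-edge rule, the greatest-improvement rule and the cyclic rule, there is a fixed rational problem $\langle P\rangle$ on which convergence to an optimal solution from a given rational nondegenerate dictionary is undecidable. On convergent runs, no computable function of the size of that dictionary bounds the number of pivots needed to bring the optimality gap below $1/5$.*

The proofs need three lemmas. The first expresses $\mathcal M$ as a recurrence that tolerates rapidly decreasing errors.

**Lemma 5** *There are integers $L\ge2$ and $D=2L$, and rational linear forms $\lambda_{t1},\lambda_{t2},\lambda_{t3}$ on $\mathbb R^D$, periodic in $t$ with period $L$, with the following property. From $n$ one can compute rational numbers $z_{-D},\dots,z_{-1}$ and $\omega\in(0,1]$ such that every finite or infinite real continuation satisfying*

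$$
\big|z_t-\operatorname{med}_{\nu}\lambda_{t\nu}(z_{t-1},\dots,z_{t-D})\big|\le\omega4^{-t}\qquad(t\ge0) \tag{2}
$$

*has $1/2\le|z_t|\le4$ for all its indices $t\ge-D$. Moreover, for $s\ge0$, $z_{sL+L-1}$ is positive if and only if $\mathcal M$ is in state $H$ after $s+1$ instructions.*

*Proof.* Encode the state by indicators $\beta_q\in\{0,1\}$, and the counter values $n_i$ by $\chi_i=2^{-n_i}$. Put $\operatorname{cl}(\zeta)=\operatorname{med}(0,\zeta,1)$. One instruction is executed by the following assignments.

First compute $\pi_i=\operatorname{cl}(7-8\chi_i)$, which indicates whether counter $i$ is positive. For a state $q$ that tests counter $i$, compute

$$
e_q^+=\operatorname{cl}(4\beta_q+4\pi_i-6),\qquad e_q^0=\operatorname{cl}(4\beta_q-4\pi_i-2).
$$

For every other state compute $e_q^+=\operatorname{cl}(4\beta_q-2)$. These numbers indicate the transition taken.

Let $I_i$ and $J_i$ stand for the sums of $e_q^+$ over the states that increase and that test counter $i$, respectively. Compute

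$$
g_i=\operatorname{med}(0,\chi_i+2I_i-2,2),\qquad
g_i'=\operatorname{med}(0,\chi_i+2J_i-2,2),\qquad
\chi_i'=\chi_i-\tfrac12g_i+g_i'.
$$

Compute each new indicator $\beta_q'$ as the sum of the transition indicators leading to $q$. The last assignment is the *signal* $2\beta_H'-1$. Each assignment is a median of three affine forms, which may coincide.

Number the instructions $s=0,1,\dots$, and suppose that every assignment in instruction $s$ has an error $O(\omega4^{-s})$. We claim that, for a suitable $\omega$, each $\beta_q$ stays within $1/10$ of its true value and $|2^{n_i}\chi_i-1|\le1/8$.

Assume these bounds before instruction $s$. Every argument of $\operatorname{cl}$ is then at most $0$ or at least $1$, on the correct side. Thus $\pi_i$, the transition indicators and $\beta_q'$ have errors $O(\omega4^{-s})$, regardless of earlier errors. Since the median is 1-Lipschitz in each argument,

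$$
\chi_i'=2^{n_i-n_i'}\chi_i+O(\omega4^{-s}),
$$

where $n_i'\le n+s+1$ is the new counter value. The total change of $2^{n_i}\chi_i$ is therefore $O(\sum_s2^{n+s}\omega4^{-s})=O(2^n\omega)$. The claim follows by induction if $\omega$ is a sufficiently small fixed rational multiple of $2^{-n}$.

It remains to make the forms linear and keep the stored values away from zero. Begin each instruction with the assignment $U_s=U_{s-1}$, where $U_{-1}=1$. Store a quantity $\zeta$ computed in instruction $s$ as $(2+\zeta)U_s$, except that the signal is stored as $\zeta U_s$. Accordingly, replace an affine form $b_0+\sum b_j\zeta_j$ by

$$
(2+b_0)U_s+\sum_j b_j\big(z_j-2U_{s(j)}\big),
$$

where $z_j$ stores $\zeta_j$ and was computed in instruction $s(j)\in\{s-1,s\}$. For the signal, which is never read, omit the summand $2U_s$.

Let $L$ be the number of assignments per instruction. Each assignment reads only the last $2L$ stored values. The initial segment stores the exact initial configuration, with any unused entries equal to $1$.

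Under (2), we have $U_s-U_{s-1}=O(\omega4^{-s})$ and $|U_s-1|\le2\omega$. Division by $U_s$ gives the original assignments with errors $O(\omega4^{-s})$, so the induction above applies. For small $\omega$, all quantities other than the signal lie in $[-0.1,1.3]$, and the signal is close to its true value $\pm1$. The assertions follow. $\square$

We next build a sum of norms on which the procedure carries out (2). Put $K=\lceil1/\theta\rceil$, $N=2D$ and $h=L-1$. Let $\varepsilon>0$ be a sufficiently small rational number, and put $\rho=\varepsilon^3$. From now on, the constants in $O(\cdot)$ and the choice of $\varepsilon$ depend only on $\mathcal M$ and $\theta$.

The *ring variables* are $w_j$ and $y_j$, with indices modulo $N$. Define the linear forms

$$
r_j=w_j-\rho w_{j-1},\qquad
\eta_j=\varepsilon(w_j-\rho^Dw_{j-D}),\qquad
\ell_{j\nu}=\lambda_{j\nu}(\rho y_{j-1},\dots,\rho^Dy_{j-D}),
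$$

and put

$$
F(w,y)=\sum_j\|(r_j,\varepsilon r_{j-1})\|+K\sum_j\sum_{\nu=1}^3\|(y_j-\ell_{j\nu},\eta_j)\|. \tag{3}
$$

The variables $y_j$ hold the computation, and the variables $w_j$ act as a clock. While the inputs of $y_j$ are changing, $\eta_j$ will be relatively large, which suppresses the slope of $y_j$. Once they are ready, $\eta_j$ will be tiny but positive, so that a pivot on $y_j$ computes a median very accurately.

Write $w(\tau)$ and $y(\tau)$ for the successive values stored at index $\tau\bmod N$, and put

$$
r(\tau)=w(\tau)-\rho w(\tau-1),\qquad
\eta(\tau)=\varepsilon\big(w(\tau)-\rho^Dw(\tau-D)\big),
$$

$$
\ell_\nu(\tau)=\lambda_{\tau\nu}\big(\rho y(\tau-1),\dots,\rho^Dy(\tau-D)\big).
$$

For $\tau\ge0$ we shall maintain

$$
0<r(\tau)\le4\varepsilon\rho\,r(\tau-1), \tag{4}
$$

$$
\left|\sum_{\nu=1}^3\frac{y(\tau)-\ell_\nu(\tau)}{\|(y(\tau)-\ell_\nu(\tau),\eta(\tau))\|}\right|\le\varepsilon. \tag{5}
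$$

The starting point is computed from the data of Lemma 5. Put $w(-D)=\rho^{-D}$, and define $w(\tau)$ for $-D<\tau<N$ by

$$
r(\tau)=\varepsilon\omega\,\rho^\tau\varepsilon^{\tau+D}.
$$

These values satisfy (4). Put $y(\tau)=\varepsilon^2\rho^\tau z_\tau$ for $-D\le\tau<0$. For $\tau=0,\dots,N-1$ in turn, choose a rational $y(\tau)$ satisfying (5). Bisection finds one, because $\eta(\tau)>0$ and the sum in (5) increases continuously from $-3$ to $3$. We start from $w_j=w(j)$ and $y_j=y(j)$ for $0\le j<N$.

**Lemma 6** *As long as (4) holds, we have, for $\tau\ge0$,*

$$
\rho^\tau\le w(\tau)\le2\rho^\tau,\qquad 0<r(\tau)\le\varepsilon\rho^\tau,\qquad 0<\eta(\tau)\le\varepsilon^2\rho^\tau.
$$

*As long as (5) also holds, the numbers $z_\tau=y(\tau)/(\varepsilon^2\rho^\tau)$ satisfy (2). In particular,*

$$
\tfrac12\varepsilon^2\rho^\tau\le|y(\tau)|\le4\varepsilon^2\rho^\tau.
$$

*Proof.* We may assume $\varepsilon\le1/16$. The initial values and (4) give $0<r(\tau)\le\varepsilon\omega\rho^\tau4^{-\tau-D}$ for $\tau>-D$. Hence

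$$
\rho^{-\tau}w(\tau)=1+\sum_{i=1-D}^{\tau}\rho^{-i}r(i)\in[1,2],\qquad
0<\eta(\tau)=\varepsilon\s\sum_{i=0}^{D-1}\rho^ir(\tau-i)\le\varepsilon^2\rho^\tau\omega4^{-\tau}.
$$

If $y(\tau)$ exceeded $\operatorname{med}_\nu\ell_\nu(\tau)$ by $\eta(\tau)$ or more, the sum in (5) would be at least $\sqrt2-1>\varepsilon$. The opposite deviation is excluded in the same way. Thus

$$
|y(\tau)-\operatorname{med}_\nu\ell_\nu(\tau)|\le\eta(\tau).
$$

Division by $\varepsilon^2\rho^\tau$ gives (2), and Lemma 5 gives the last assertion. $\square$

Let $t\ge N$ and $k=t\bmod N$. We say that the ring is in *position $A_t$* if its variables hold $w(\tau),y(\tau)$ for $t-N\le\tau<t$, and (4) and (5) hold for $0\le\tau<t$. In this position $w_k$ is called *due*.

*Position $B_t$* differs only in that $w_k$ holds a value $w(t)$ satisfying (4). In this position $y_k$ is due. The starting point is in position $A_N$.

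**Lemma 7** *Let $f=F+\Psi$, where $\Psi$ is a convex function of $y_h$ and some additional variables, is $\varepsilon^2$-Lipschitz in $y_h$, and is differentiable at the current point. Suppose that the ring is in position $A_t$ or $B_t$, and put $T=\rho^{t-N}$.*

1. *No block of (3) is zero.*
2. *In $A_t$, the slope of $w_k$ is $1+O(\varepsilon)$. In $B_t$, the slopes of $y_k$ and $w_{k+1}$ are $3K+O(\varepsilon)$ and $1+O(\varepsilon)$, respectively. All other ring variables have slope $O(\varepsilon)$.*
3. *The gain of the due variable is at least $T/3$ in $A_t$, and lies between $\varepsilon^2T$ and $O(\varepsilon^2T)$ in $B_t$. The gain of any other ring variable is at most $O(\varepsilon)$ times as large.*
4. *A pivot on the due variable takes $A_t$ to $B_t$, and $B_t$ to $A_{t+1}$.*

*Proof.* Call $\|(r_j,\varepsilon r_{j-1})\|$ the *own term* of $w_j$, and $K\sum_\nu\|(y_j-\ell_{j\nu},\eta_j)\|$ the own term of $y_j$. After removal of the own term, $f$ is $O(\varepsilon)$-Lipschitz in $w_j$ and $O(\varepsilon^2)$-Lipschitz in $y_j$. We use Lemma 6 throughout.

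*The clock blocks.* In $A_t$,

$$
r_k=w(t-N)-\rho w(t-1)\in[T/2,2T],\qquad r_{k+i}=r(t-N+i)\quad(0<i<N).
$$

All the $r_j$ are therefore positive. Since $r_k\ge r(t-N)$, (4) gives $r_j\le4\varepsilon\rho r_{j-1}$ for every $j\ne k$. For these $j$, the own term of $w_j$ has derivative between $0$ and $4\rho$. For $j=k$ that derivative is $1+O(\varepsilon)$, because $r_{k-1}\le r_k$. In $B_t$ the same statements hold with $k+1$ and $\rho T$ in place of $k$ and $T$.

*The other blocks.* Let $j=k+i$ and $\tau=t-N+i$, where $0\le i<N$. There are three cases.

(a) Suppose $i\ge D$ in $A_t$, or $i>D$ in $B_t$. The three blocks with index $j$ are exactly those in (5). Thus $\eta_j>0$, and the own term of $y_j$ has derivative $O(\varepsilon)$.

(b) Suppose $i<D$ in $A_t$, or $0<i\le D$ in $B_t$. Then $w_{j-D}$ has been overwritten and $w_j$ has not, so

$$
\eta_j=\varepsilon\big(w(\tau)-\rho^Dw(\tau-D+N)\big)\in[\tfrac12\varepsilon\rho^\tau,\,2\varepsilon\rho^\tau].
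$$

Each input $y_{j-l}$ is either $y(\tau-l)$ or $y(\tau-l+N)$. Hence $|y_j-\ell_{j\nu}|=O(\varepsilon^2\rho^\tau)$, and the own term again has derivative $O(\varepsilon)$.

(c) Suppose $i=0$ in $B_t$. Then $\eta_k=\eta(t)>0$ and $\ell_{k\nu}=\ell_\nu(t)$, and these are all $O(\varepsilon^2\rho^NT)$. Since $|y_k|\ge\varepsilon^2T/2$, the own term has derivative $\pm3K+O(\varepsilon)$.

This proves the first two statements.

*Gains.* At a minimizer along one coordinate, the derivative of the own term is bounded by the Lipschitz constant of the remainder. Consequently, a minimizer along $w_j$ has $|r_j|\le\varepsilon r_{j-1}$. Likewise, a minimizer along $y_j$ lies within $\eta_j$ of $\operatorname{med}_\nu\ell_{j\nu}$, as in Lemma 6.

It follows that every ring variable has step length $O(T)$ in $A_t$. In $B_t$, the step length is $O(\varepsilon^2T)$ for $y_k$ and $O(\rho T)$ for the others. By convexity, a gain is at most the slope times the step length. The ring variables that are not due thus have gain $O(\varepsilon T)$ in $A_t$ and $O(\varepsilon^3T)$ in $B_t$. The gain of $y_k$ in $B_t$ is $O(\varepsilon^2T)$.

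For the lower bounds, move $w_k$ to $\rho w_{k-1}$ in $A_t$, or $y_k$ to zero in $B_t$. These moves decrease $f$ by at least $(1-O(\varepsilon))r_k\ge T/3$ and $(3K-O(\varepsilon))|y_k|\ge\varepsilon^2T$, respectively. This proves the third statement.

*The due pivots.* After minimization along $y_k$ in $B_t$, its own term has derivative $O(\varepsilon^2)$. The new value $y(t)$ therefore satisfies (5).

For the pivot on $w_k$ in $A_t$, use the parameter $r=w_k-\rho w(t-1)$, and consider $0\le r\le r^*$, where $r^*=4\varepsilon\rho\,r(t-1)$. The own term has derivative zero at $r=0$ and at least $3\rho$ at $r=r^*$. On this interval $w_k=O(\rho^NT)$, and the remaining terms contribute as follows.

- Since $r_{k+1}\ge\rho T/2$, the block $(r_{k+1},\varepsilon r)$ contributes
$$
\frac{-\rho r_{k+1}+\varepsilon^2r}{\|(r_{k+1},\varepsilon r)\|}=-\rho+O(\varepsilon\rho).
$$
- The block $(r_{k+2},\varepsilon r_{k+1})$ and the blocks containing $\eta_{k+D}$ contribute $O(\varepsilon\rho)$, by the size of their coefficients.
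- The blocks containing $\eta_k$ contribute $O(\rho^N)$, because $|\eta_k|=O(\varepsilon\rho^NT)$ and $|y_k-\ell_{k\nu}|\ge\varepsilon^2T/4$.

No other term involves $w_k$. The derivative of $f$ is thus negative at $r=0$ and positive at $r=r^*$. The minimizer lies between these points, which is (4). $\square$

*Proof of Theorem 3.* We use the form (1) with $d_0^1=0$, so that the first block only holds the nonbasic variables. By Lemma 7, whenever a $\theta$-slope or $\theta$-gain rule selects a ring variable, it selects the due one. For slope rules this uses $3K\theta\ge3$. The same is true of the cyclic rule if the variables are ordered $w_0,y_0,w_1,y_1,\dots$, followed by the additional variables.

Put

$$
\sigma_i=\rho\,y(h+iN),\qquad s_i=\varepsilon^2\rho^{h+iN+1}\qquad(i\ge0).
$$

Then $s_i/2\le|\sigma_i|\le4s_i$ and $\sigma_0<0$. By Lemmas 5 and 6, all $\sigma_i$ are negative if $\mathcal M$ does not halt. If it halts, they are negative up to some index and positive thereafter. We now make convergence depend on this sign.

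*Gain rules and the cyclic rule.* Choose a rational $\gamma$ with $\kappa(\gamma)<\rho^N/18$. Add two variables $a_1,a_2$, and minimize

$$
f=F(w,y)+G_\gamma(\alpha_1,\alpha_2),\qquad \alpha_j=a_j-\rho y_h. \tag{6}
$$

The added function is $6\rho$-Lipschitz in $y_h$. Since $F\ge0$ and $F(0,0)=0$, the optimal value is $\min G_\gamma<4/5$. Start with $\alpha_1=\alpha_2=-s_0/6$. We shall see that $\alpha_1$ and $\alpha_2$ never vanish. Thus Lemma 7 applies at every pivot, and every pivot is a slide.

Ring variables are selected infinitely often. This is clear for the cyclic rule. For a gain rule, the selected gains tend to zero because $f$ is bounded below. On the other hand, Lemma 7 bounds the gain of the due variable away from zero as long as the ring stays in one position.

Call the pivot that changes $\rho y_h$ from $\sigma_i$ to $\sigma_{i+1}$ *shift $i$*. It adds $\Delta_i=\sigma_i-\sigma_{i+1}$ to both $\alpha_1$ and $\alpha_2$. Since $s_{i+1}=\rho^Ns_i$, the number $\Delta_i$ has the sign of $\sigma_i$, and

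$$
s_i/3\le|\Delta_i|\le5s_i.
$$

We claim that if $\sigma_0,\dots,\sigma_{i-1}<0$, then $\alpha_1,\alpha_2$ stay negative until shift $i$, and immediately before it

$$
-s_i/3<\alpha_1,\alpha_2<0. \tag{7}
$$

For $i=0$, this follows from the first statement of Lemma 2. Suppose that (7) holds and $\sigma_i<0$. Just after shift $i$, both numbers lie in $(-6s_i,-s_i/3)$, and pivots on $a_1,a_2$ keep them negative.

Both $a_1$ and $a_2$ are optimized before the next shift. For the cyclic rule this is immediate. For a gain rule, if one of them had not moved, Lemma 2 would provide a gain of at least $s_i/9$. The gain of shift $i+1$ is only $O(s_{i+1}/\rho)=O(\rho^{N-1}s_i)$, so that shift could not be selected. Once both have been optimized,

$$
|\alpha_1|,|\alpha_2|<6\kappa s_i<s_{i+1}/3.
$$

This proves the claim.

If $\mathcal M$ does not halt, the claim and Lemma 6 show that $(w,y,a_1,a_2)$ tends to zero. The objective stays above $1$ and tends to $1$, as required.

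If $\mathcal M$ halts, (7) shows that the first positive shift makes both $\alpha_1$ and $\alpha_2$ positive. All later shifts are positive too. By the second statement of Lemma 2, both numbers remain above a fixed $\lambda>0$. Since $G_\gamma\le f$ and $f$ decreases, they stay in a compact subset of the open positive quadrant.

On bounded sets $G_\gamma$ is strongly convex. Hence the gain of $a_1$ is at least a positive constant times $|\alpha_1-\phi(\alpha_2)|^2$, and similarly for $a_2$. For a gain rule, all gains tend to zero. For the cyclic rule, the steps in $a_1,a_2$ and the shifts tend to zero, and both variables are optimized in every scan. In either case, continuity of $\phi$ shows that every limit point satisfies

$$
\alpha_1=\phi(\alpha_2),\qquad \alpha_2=\phi(\alpha_1).
$$

As $G_\gamma$ is differentiable there, that point is its unique minimizer. The ring variables tend to zero, so the run converges to an optimal solution.

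*Slope rules.* Add one variable $a$, starting at zero, and minimize

$$
f=F(w,y)+3K^2\big(|\rho y_h-a|+\rho y_h-a\big)-\varepsilon a
\quad\text{subject to}\quad x=1/\varepsilon-a\ge0. \tag{8}
$$

Here $\rho y_h-a$ is a block with one component, and the slack $x$ is initially basic. The added function is $6K^2\rho$-Lipschitz in $y_h$. The optimal value is $-1$, attained at $w=y=0$, $a=1/\varepsilon$.

While $y_h<0$ and $a=0$, the slope of $a$ is $\varepsilon$, so the rule selects the due ring variable. If $\mathcal M$ does not halt, this continues forever, and the objective decreases to $0$.

If $\mathcal M$ halts, $y_h$ eventually becomes positive. The slope of $a$ is then $6K^2+\varepsilon$. Since $6K^2\theta\ge6K$, no ring variable is eligible, and $a$ is selected. The objective is strictly decreasing in $a$, so the step ends at $a=1/\varepsilon$, where $a$ and $x$ are exchanged.

From then on $\rho y_h-a<0$, and the nonbasic variable $x$ has reduced cost $\varepsilon>0$, so it is not a candidate. The directions of the ring variables are unchanged. These variables tend to zero, and the run converges to an optimal solution. No block vanishes at any iterate, so Condition A holds throughout.

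It remains to make every feasible basic solution nondegenerate. For each component of each block other than the first, introduce a new variable $\xi$ and add $\varepsilon^2\xi$ to that component. Make this replacement in both occurrences of $\rho y_h-a$ in (8). Include the new variables in $v$, with initial value zero.

Their slopes are $O(\varepsilon^2)$, so they are never selected, and the run is unchanged. The optimal value is still $-1$, because $f\ge-\varepsilon a$. The columns of the new variables, of $a$ and of the constant component now span $\mathbb R^m$. They all belong to the first block, which is never zero. This completes the proof. $\square$

*Proof of Corollary 4.* The steepest-edge rule maximizes the slope divided by the length of the corresponding direction in $(x,u^1,\dots,u^p)$. In the problem constructed for slope rules, all these lengths lie in $[1,3]$. The steepest-edge rule is therefore a $\frac13$-slope rule on that problem. Theorem 3 thus covers all four rules, and a decision procedure for convergence would decide halting.

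In both constructions, the gap is at least $1/5$ until $y_h$ becomes positive. The starting point incorporates only $N/L=4$ instructions of $\mathcal M$, and each further instruction takes at least one pivot. A computable bound on the number of pivots would therefore bound the halting time of $\mathcal M$ computably, which is impossible. $\square$

## 4 Concluding Remarks

Theorem 1 answers the convergence question of [10] in the negative for the procedure with forced exchanges. Theorem 3 shows that, under the usual greedy and cyclic rules, no computable test identifies exactly the starting points from which it succeeds. The optimality test proved in [10] remains valid: in our failing runs, an improving subproblem exists at every iteration.

The function (6) also gives a statement independent of dictionaries. There is a fixed convex function, a linear term plus a sum of norms of rational affine maps, for which convergence of exact cyclic or greatest-improvement coordinate descent to a minimizer is undecidable. This function is differentiable at every iterate.

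Our results have three limitations. First, Theorem 3 uses a fixed but large number of cones, and we do not know whether two suffice. Second, its limit points are degenerate for the gain and cyclic rules, whereas Theorem 1 and the case of slope rules involve no degeneracy. Third, we do not treat procedures that make unforced exchanges, for instance to turn a small nonzero block into a nonbasic one. By Theorem 1, some addition of this or another kind is necessary: the choice of the entering variable alone cannot secure global convergence.

## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, in *Proc. IPCO*, 2014; arXiv:1404.3320.

[2] V.D. Blondel, O. Bournez, P. Koiran and J.N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.* 62 (2001) 442–462.

[3] W.H. Cunningham, Theoretical properties of the network simplex method, *Math. Oper. Res.* 4 (1979) 196–208.

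[4] J. Fearnley and R. Savani, The complexity of the simplex method, in *Proc. 47th ACM Symposium on Theory of Computing*, 2015, pp. 201–208.

[5] S. Hayashi, T. Okuno and Y. Ito, Simplex-type algorithm for second-order cone programmes via semi-infinite programming reformulation, *Optim. Methods Softw.* 31 (2016) 1272–1297.

[6] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* 132 (1994) 113–128.

[7] X. Luo and A. Wächter, A quadratically convergent sequential programming method for second-order cone programs capable of warm starts, arXiv:2207.03082.

[8] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[9] M. Muramatsu, A pivoting procedure for a class of second-order cone programming, *Optim. Methods Softw.* 21 (2006) 295–314.

[10] M. Muramatsu, Towards a pivoting procedure for a class of second-order cone programming problems having multiple cone constraints, *Pac. J. Optim.* 3 (2007).

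[11] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* 50 (1995) 132–150.

[12] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, *J. Optim. Theory Appl.* 109 (2001) 475–494.

[13] P. Wolfe, On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* 16 (1972) 407–411.
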